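# A Short Proof of the Cumulative Regret Bound for Confounded Budgeted Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamshidi, Etesami and Kiyavash (2024) bound the cumulative regret of a causal bandit algorithm that allows hidden confounders and unequal intervention costs. We prove their bound, with its constants, from Hoeffding's inequality and Wald's identity. The proof needs no lower bound on the amount of observational data, and it improves the leading constant of each intervention from 8 to 7. The published statement omits the large-budget hypothesis used in its proof and is false without one. We give explicit conditions on the budget, which hold on every fixed instance once the budget is large.

## 1 Introduction

In a budgeted causal bandit, a learner who knows the causal graph pays either to observe a system or to intervene on it. When causal effects are identifiable, an observation carries information about every intervention. Jamshidi, Etesami and Kiyavash (2024), henceforth JEK, exploit this with an upper confidence bound (UCB) algorithm. It forces some observations and turns them into synthetic samples of the interventions.

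Their main theorem bounds the cumulative regret at budget $B$. An intervention with gap $\delta$ contributes the usual $8\ln B/\delta$, less a saving attributed to the synthetic samples. The proof has seven lemmas. Three of them serve only to establish the saving, through lower bounds on the exploration rate and on the number of synthetic samples.

That work can be avoided. The saving is only of order $\ln\ln B$, so it follows from replacing the constant 8 by 7.

**Contribution:** We prove the bound in three steps.

- Given its design, the estimator is an average of independent $[0,1]$ variables (Lemma 1). This is the only step that uses the graph.
- Using different confidence levels for the two tails gives the constant 7 (Lemma 2).
- Outside a rare event, observation stops once a random walk crosses a square-root boundary. Wald's identity bounds the crossing time (Lemma 3). This step counts the forced observations, which the original proof leaves out.

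We use no lemma of JEK, and we do not treat their separate result on simple regret.

### 1.1 Related Work

Auer et al. (2002) give the UCB counting argument that Lemma 2 adapts. Its constant is well known to be improvable (Bubeck and Cesa-Bianchi, 2012, Section 2.4). Tran-Thanh et al. (2012) divide the index by the cost of the arm.

Nair et al. (2021) introduce the forced-observation rule for graphs without backdoor paths. With a wider confidence radius, they obtain the leading constant 50 for the observational arm. Maiti et al. (2022) build synthetic samples by splitting the data in fully observed graphs. JEK extend this to confounded graphs, and theirs is the only earlier proof of the bound that we know.

Bounding a crossing time by Wald's identity is classical in sequential analysis. See Lorden (1970) for constant boundaries and Chen (2015) for the use of convexity with curved ones.

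## 2 Preliminaries

**Causal structure:** The observed variables $\mathbf V=\{V_1,\dots,V_d\}$ are binary and are listed in a topological order of a known acyclic directed mixed graph. They include the reward $Y$ and the intervenable variables $X_1,\dots,X_N$. The c-component $\mathbf C(V)$ is the connected component of $V$ under bidirected edges. As in JEK, no $X_i$ has a child in $\mathbf C(X_i)$. Put
$$\mathbf Z_j=\big(\mathbf C(V_j)\cup \mathbf{Pa}(\mathbf C(V_j))\big)\cap\{V_1,\dots,V_{j-1}\}.$$

**Causal multi-armed bandits:** There are $K=2N+1\ge3$ arms: the observation $a_0$ and the interventions $a_{i,x}=do(X_i=x)$. Arm $a$ has mean reward $\mu_a$ and cost $c_a\ge1$, with $c_0=1$. The smallest cost of an intervention is $c_{\min}$.

Fix $a=a_{i,x}$. For $\mathbf v\in\{0,1\}^d$, let $\mathbf z_j(\mathbf v)$ be the restriction of $\mathbf v$ to $\mathbf Z_j$, with the coordinate $X_i$ (if present) overwritten by $x$ when $V_j\notin\mathbf C(X_i)$. The estimator of JEK is built on the identification formula of Tian and Pearl (2002), in the form given by Bhattacharyya et al. (2020). It states that, when the conditioning events have positive probability,
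$$\mu_a=\sum_{\mathbf v:\,y=1}\ \prod_{j=1}^d P\big(V_j=v_j\mid \mathbf Z_j=\mathbf z_j(\mathbf v)\big).\tag{1}$$

**Cumulative regret:** The budget is $B\ge\sum_a c_a$, and we write $L=\ln B$. The regret is $R_c(B)=\mathcal R^*(B)-\sum_t\mu_{a^t}$, where $a^t$ is the arm pulled in round $t$ and $\mathcal R^*(B)$ is the best expected reward attainable within the budget. Let $a^*$ maximize $\mu_a/c_a$, and put
$$\rho=\frac{\mu_{a^*}}{c_{a^*}}\le1,\qquad \delta_a=\rho-\frac{\mu_a}{c_a},\qquad \mathcal A^-=\{a\ne a_0:\delta_a>0\}.$$
We assume $\delta_0>0$, since the bound of JEK is otherwise undefined. Their proof treats $a^*$ as unique. We need only the weaker property $\mathcal A^-\neq\emptyset$.

## 3 Cumulative Regret in General Graphs

Let $N_a^t$ be the number of pulls of $a$ in the first $t$ rounds. The estimates $\hat\mu_a^t$ and upper confidence bounds $\bar\mu_a^t$ are defined in Section 3.1. We state the algorithm as JEK analyze it; Appendix C records two misprints in their description.

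> **Algorithm 1 (JEK).** Pull each arm once and set $\beta=1$. For $t=K+1,K+2,\dots$, while the remaining budget is at least 1:
>
> 1. If $N_0^{t-1}<\beta^2\ln t$, or the remaining budget is below $c_{\min}$, pull $a_0$. Otherwise pull an arm maximizing the index $\bar\mu_a^{t-1}/c_a$.
> 2. Update the estimates and put $\gamma^t=\max_a\hat\mu_a^t/c_a-\hat\mu_0^t$. If $\gamma^t>0$, set $\beta^2=\min\{8/(\gamma^t)^2,\ \ln t\}$.

Let $T$ be the first round $t\ge K$ after which less than $c_{\min}$ remains. Then $T\le B$. Each round $t$ with $K<t\le T$ is either *forced*, meaning that $N_0^{t-1}<\beta^2\ln t$, or an *index round*. The value of $\beta$ used in round $t$ always satisfies
$$\beta^2\ln t\le(\ln t)^2\le L^2.\tag{2}$$

### 3.1 Estimation and update steps

Fix an intervention $a$. After round $t$, split the observations at random into $d$ groups. For each pair $(j,\mathbf z)$ that occurs in (1), the *cell* $(j,\mathbf z)$ consists of the observations in group $j$ with $\mathbf Z_j=\mathbf z$. Let $S_a^t$ be the smallest cell size.

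If $S_a^t\ge1$, split every cell at random into $S_a^t$ nonempty blocks. Let $\hat P_j^s(\cdot\mid\mathbf z)$ be the empirical law of $V_j$ in block $s$ of cell $(j,\mathbf z)$. The synthetic samples are
$$Y_a^s=\sum_{\mathbf v:\,y=1}\ \prod_{j=1}^d\hat P_j^s\big(v_j\mid\mathbf z_j(\mathbf v)\big),\qquad s=1,\dots,S_a^t.$$
The splits use auxiliary randomness and may be redrawn in every round. With $S_0^t=0$, define for every arm
$$H_a^t=N_a^t+S_a^t,\qquad \hat\mu_a^t=\frac{\text{total reward from }a+\sum_sY_a^s}{H_a^t},\qquad r_a^t=\sqrt{\frac{2\ln t}{H_a^t}},\qquad \bar\mu_a^t=\hat\mu_a^t+r_a^t.$$

**Lemma 1.** *For every arm $a$, integer $t\ge K$, real $u>0$ and either sign,*
$$P\Big(t\le T\ \text{ and }\ \pm(\hat\mu_a^t-\mu_a)\ge\sqrt{u/(2H_a^t)}\Big)\le\binom t2e^{-u}.$$

The bound of JEK is
$$U(B)=\delta_0\Big(\frac{8L}{\delta_0^2}+1+\frac{\pi^2}3\Big)+\sum_{a\in\mathcal A^-}\delta_a\Big(\frac{8L}{\delta_a^2}+2-\Gamma_a+\frac{\pi^2}3\Big),$$
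where
$$\Gamma_a=\frac{8p_a\tau_a\ln b_a}{18\,\delta_0^2\,d},\qquad b_a=\frac8{\delta_a^2}\ln\frac B{\max_{a'}c_{a'}}+1,\qquad \tau_a=\max\big\{0,\ 1-d\,\mathcal W\,b_a^{-p_a^2/(2d)}\big\}.$$
Here $\mathcal W=2^{d-2}$, and $p_a=P(X_i=x)$ for $a=a_{i,x}$. The appendix of JEK instead takes $p_a$ to be the smallest cell probability. Our result holds with either definition.

**Theorem 1.** *Suppose that*
$$L\le 8/\delta_0^2\qquad\text{or}\qquad L\ge\max\{160,K\}.\tag{B1}$$
*Then Algorithm 1 satisfies*
$$\mathbb E[R_c(B)]\le\frac{8L}{\delta_0}+2\delta_0+\frac L8+1+\sum_{a\in\mathcal A^-}\Big(\frac{7L}{c_a\delta_a}+2c_a\delta_a\Big).\tag{3}$$
*In particular, $\mathbb E[R_c(B)]\le U(B)$ if, in addition, $\mathcal A^-\ne\emptyset$ and*
$$\Gamma_a+2(c_a-1)\le\frac{3L}{4\delta_a^2}\qquad\text{for all }a\in\mathcal A^-.\tag{B2}$$

The proofs are in Appendix B.

**Remark 1.** Since $\Gamma_a=O(\ln\ln B)$, both conditions hold for all large $B$. The large-budget hypothesis that the proof of JEK relies on implies (B1) and the required bound on $\Gamma_a$. The term $2(c_a-1)$ accounts for the initial pull of an expensive arm, whose cost their proof omits. The inequality $\mathbb E[R_c(B)]\le U(B)$ becomes false if either term on the left of (B2) is dropped. Appendix C verifies these statements.

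**Remark 2.** Two cases lie outside both the original argument and ours. We make no claim in the window $8/\delta_0^2<L<\max\{160,K\}$. When all $2N$ interventions are exactly tied, we prove (3) but not the bound $U(B)$.

## 4 Conclusion

The bound of JEK follows from valid confidence intervals and an upper bound on the number of forced observations. The proof never uses the size of $S_a^t$. Hence the $\ln\ln B$ saving does not by itself show a benefit from causal information, and a sharper bound would be needed to measure that benefit.

## Appendix A. Technical preliminaries

**Hoeffding's inequality.** If $\bar\xi$ is the average of $h$ independent $[0,1]$ variables with mean $\mu$, then $P\big(\pm(\bar\xi-\mu)\ge\sqrt{u/(2h)}\big)\le e^{-u}$ for either sign.

**Wald's identity.** If $W_m$ is a sum of $m$ i.i.d. integrable variables with mean $g$, and $M$ is a bounded stopping time, then $\mathbb E[W_M]=g\,\mathbb E[M]$.

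We use the standard stack model (Lattimore and Szepesvári, 2020, Section 4.6). Each arm has its own i.i.d. sequence of outcomes, and its $k$-th pull reveals the $k$-th entry. These sequences and the auxiliary randomness are drawn independently in advance.

## Appendix B. Proofs of Section 3

**Proof of Lemma 1.** Let $a$ be an intervention. The pair $(N_a^t,N_0^t)$ has at most $\binom t2$ possible values $(k,m)$. By a union bound, it suffices to prove the bound $e^{-u}$ for the estimator computed from the first $k$ outcomes of $a$, the first $m$ observations and the auxiliary randomness of round $t$, with $(k,m)$ fixed.

Condition on the auxiliary randomness and, for every $j$, on the value of $\mathbf Z_j$ in each observation of group $j$. This fixes the cells, the blocks and $H_a^t$. An observation in cell $(j,\mathbf z)$ now enters the estimator only through its value of $V_j$. These values are independent, with laws $P(V_j\mid\mathbf Z_j=\mathbf z)$. It follows that:

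- The $Y_a^s$ are independent of each other and of the $k$ rewards, because they use disjoint data.
- Each $Y_a^s$ has mean $\mu_a$ by (1), because the $d$ factors of each product are unbiased and use different groups.
- Each $Y_a^s$ lies in $[0,1]$. Indeed, choose $\hat P_j^s(\cdot\mid\mathbf z)$ arbitrarily for pairs not occurring in (1). Since $\mathbf z_j(\mathbf v)$ depends only on $v_1,\dots,v_{j-1}$, the product $\prod_j\hat P_j^s(v_j\mid\mathbf z_j(\mathbf v))$ is a probability distribution in $\mathbf v$.

Hoeffding's inequality now gives the bound $e^{-u}$. For $a_0$, apply it directly to each of the at most $t\le\binom t2$ values of $N_0^t$. ∎

We use Lemma 1 with two values of $u$. First take $u=4\ln t$. Since $\binom t2t^{-4}\le\frac1{2t(t+1)}$, for every real $s\ge K$ and either sign,
$$\mathbb E\,\#\{t\in[s,T]:\ \pm(\hat\mu_a^t-\mu_a)\ge r_a^t\}\le\frac1{2s}.\tag{4}$$
Next take $u=3L$. Since $\sum_{t\le B}\binom t2\le B^3/6$,
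$$\mathbb E\,\#\Big\{t\in[K,T]:\ \hat\mu_a^t-\mu_a\ge\sqrt{3L/(2H_a^t)}\Big\}\le\frac16.\tag{5}$$

**Lemma 2.** *Let $\delta_a>0$, and let $D_a$ be the number of index rounds $t+1$ in which $a$ is pulled although $N_a^t\ge7L/(c_a\delta_a)^2$. Then $\mathbb E[D_a]\le1/3$.*

**Proof.** Consider such a round. If both $\bar\mu_{a^*}^t>\mu_{a^*}$ and $\hat\mu_a^t-\mu_a<\sqrt{3L/(2H_a^t)}$ held, then $\sqrt2+\sqrt{3/2}<\sqrt7$ would give
$$c_a\rho<\bar\mu_a^t<\mu_a+\sqrt{7L/H_a^t}\le\mu_a+c_a\delta_a=c_a\rho,$$
which is impossible. So $t$ is counted either in (4), for $a^*$ with the minus sign and $s=K\ge3$, or in (5). Each count has expectation at most $1/6$. ∎

By (2), a forced pull requires $N_0^{t-1}<L^2$. Therefore
$$N_a^T\le\frac{7L}{(c_a\delta_a)^2}+1+D_a\quad(a\in\mathcal A^-),\qquad N_0^T\le\max\Big\{\frac{7L}{\delta_0^2},L^2\Big\}+1+D_0.\tag{6}$$

**Lemma 3.** *Under (B1), $\ \delta_0\,\mathbb E[N_0^T]\le 8L/\delta_0+2\delta_0+L/8$.*

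**Proof.** If $L\le8/\delta_0^2$, this follows from (6) and Lemma 2. So assume $\delta_0^2L>8$ and $L\ge\max\{160,K\}$. Put $\eta=L^{-2}$ and $n=\lceil18L^5\rceil$. Then
$$3\sqrt{2L/n}\le\eta,\qquad \ln^2(Kn+1)\le(7\ln L)^2\le8L.\tag{7}$$
Let $y_1,y_2,\dots$ be the rewards in the stack of $a_0$, and define
$$W_m=\sum_{k\le m}(\rho-\eta-y_k),\qquad M=\inf\{m\ge1:\ W_m\ge\sqrt{8Lm}\}.$$
The steps of this walk are at most 1, so $M\ge8L$.

Let $\mathcal E$ be the event that $\bar\mu_{a^*}^t>\mu_{a^*}$ for all $t\in[8L,T]$, and that $|\hat\mu_a^t-\mu_a|<r_a^t$ for all arms and all $t\in[n,T]$. By (4),
$$P(\mathcal E^c)\le\frac1{16L}+\frac Kn.$$

*Step 1: on $\mathcal E$ we have $N_0^T\le M$.* Suppose that $N_0^t=M$ for some $t<T$. Then $t\ge8L$ and
$$\hat\mu_0^t\le\rho-\eta-\sqrt{8L/M}.\tag{8}$$
Hence $\bar\mu_0^t<\rho<\bar\mu_{a^*}^t/c_{a^*}$, and the index does not select $a_0$ in round $t+1$. It remains to show that this round is not forced.

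If $t\le Kn$, then $\beta^2\ln(t+1)\le8L\le M$ by (2) and (7).

If $t>Kn$, some arm $a$ had its $(n+1)$-th pull in a round $s+1\le t$. Since $n\ge L^2$, that was an index round. On $\mathcal E$ it follows that
$$\mu_a+2\sqrt{2L/n}\ge\bar\mu_a^s\ge c_a\rho,\qquad\text{so}\qquad\hat\mu_a^t\ge\mu_a-\sqrt{2L/n}\ge c_a\rho-\eta.$$
As $c_a\ge1$, (8) now gives $\gamma^t\ge\sqrt{8L/M}$. Thus $\beta$ is reset after round $t$ with $\beta^2\le M/L$, and again $\beta^2\ln(t+1)\le M$.

*Step 2: the mean of $M$.* The walk has drift $g=\delta_0-\eta>0$. Let $M_k=\min\{M,k\}$ and $x=\mathbb E[M_k]$. The walk does not exceed the boundary at time $M_k-1$, so $W_{M_k}\le\sqrt{8LM_k}+1$. Wald's identity and Jensen's inequality give
$$gx\le\sqrt{8Lx}+1.$$
Either $gx\le1$, or squaring $gx-1$ gives $g^2x^2-2gx\le8Lx$. In both cases $x\le8L/g^2+2/g$. Let $k\to\infty$, and use $(1-\varepsilon)^{-2}\le1+3\varepsilon$ for $\varepsilon=\eta/\delta_0\le1/10$. We obtain
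$$\delta_0\,\mathbb E[M]\le\frac{8L}{\delta_0}+\frac{24}{\delta_0^2L}+3\le\frac{8L}{\delta_0}+6.$$

Finally, Step 1 and (6) give $N_0^T\le M+L^2\mathbf 1_{\mathcal E^c}+D_0$. Since $\delta_0\le1$ and $L\ge\max\{160,K\}$,
$$\delta_0\,\mathbb E[N_0^T]\le\frac{8L}{\delta_0}+6+\frac L{16}+\frac{KL^2}n+\frac13\le\frac{8L}{\delta_0}+\frac L8.\qquad∎$$

**Proof of Theorem 1.** We have $\mu_a=\rho c_a-c_a\delta_a$, so $\mathcal R^*(B)\le\rho B$. The first $T$ rounds cost more than $B-c_{\min}$. Also $\rho c_{\min}\le\mu_{a^*}\le1$, because $a^*$ is an intervention. Hence
$$R_c(B)\le1+\delta_0N_0^T+\sum_{a\in\mathcal A^-}c_a\delta_aN_a^T.$$
Taking expectations and applying (6) and Lemmas 2 and 3 proves (3).

Under (B2), the term of each $a\in\mathcal A^-$ in $U(B)$ exceeds its term in (3) by at least
$$\delta_a\Big(\frac L{\delta_a^2}-\Gamma_a-2(c_a-1)+\frac{\pi^2}3\Big)\ \ge\ \frac L{4\delta_a}+3\delta_a\ \ge\ \frac L8+\Big(\frac1{8\delta_a}+3\delta_a\Big)\ \ge\ \frac L8+1.$$
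Here we used $L\ge1\ge\delta_a$ and the AM–GM inequality. There is at least one such arm, and $2\le1+\pi^2/3$. So the right side of (3) is at most $U(B)$. ∎

## Appendix C. Discussion on the previous work

Nothing in this appendix is needed for the proof.

**Conventions.** We follow the proof of JEK, or the source it cites, in three places where their description differs.

- Their pseudocode maximizes $\bar\mu_a$, while their proof compares $\bar\mu_a/c_a$. The division is necessary. Without it, the argument of Lemma 2 with unit costs shows that arms of non-maximal mean get only $O(L^2)$ expected pulls. The regret is then linear whenever no arm of maximal mean has maximal ratio.
- Their definition of $\mathbf Z_j$ omits the restriction to predecessors of $V_j$, which formula (1) requires.
- Their model allows positive costs, while their proof explicitly uses $c_a\ge1$.

**The budget in the original proof.** Their lower bound on $\mathbb E[\beta^2]$ at round $t$ assumes
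$$t^{p\delta_0^2/(16d)}\ge 8N(3+d\,\mathcal W)/3,\qquad p=\min_ap_a\le1/2.$$
This implies $\delta_0^2\ln t\ge32d\ln(40/3)\ge82d$. They impose the assumption at the final round $T_B\le B$, which gives $L\ge82d$ and hence (B1).

They then apply that lower bound at round $8\ln T_B/\delta_a^2+1$, so they need the assumption there too. This round and $b_a$ are both at most $\lambda=8L/\delta_a^2+1$. It follows that
$$\Gamma_a\le\frac{\ln\lambda}{\delta_0^2}\le\frac{\ln^2\lambda}{164}\le\frac{\lambda-1}{164}\le\frac L{20\,\delta_a^2},$$
well within (B2).

The quantity they estimate is $\sum_a\delta_a\mathbb E[N_a^{T_B}]$, which lacks the factors $c_a$ of the regret. For that quantity our proof gives the bound $U(B)$ without the term $2(c_a-1)$ in (B2). Indeed, $2c_a\delta_a$ in (3) becomes $2\delta_a$, and the rounds after $T$ contribute at most $\delta_0c_{\min}\le1$.

**Neither term of (B2) can be dropped.** Take the graph $X_1\to Y$ with $P(X_1=1)=1/2$, $\mu_{1,1}=3/4$ and $\mu_{1,0}=1/4$. Then $\mu_0=1/2$, and $p_a=1/2$ under both definitions.

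1. Let $c_{1,0}=1$ and $c_{1,1}=3/(2+4\delta)$, where $0<\delta\le1/4$. Then $\delta_0=\delta$ and $\delta_{1,0}=1/4+\delta$. Fix $B$ with $32\ln(2B/3)\ge4^{16}$. Then (B1) holds, $\tau_{1,0}\ge1/2$ and $\Gamma_{1,0}\ge1/\delta^2$. As $\delta\to0$, we get $U(B)\le O(1/\delta)-1/(4\delta^2)\to-\infty$, whereas $R_c(B)\ge-B$.

2. Let $c_{1,1}=1$ and $c_{1,0}=\sqrt B$, and let $B\to\infty$. Then $\delta_0=1/4$ and $\delta_{1,0}\ge1/2$, so $\Gamma_{1,0}=O(\ln\ln B)$ and $U(B)=O(\ln B)$. Because of its initial pull of $a_{1,0}$, the algorithm plays at most $B-\sqrt B+1$ rounds. Hence $R_c(B)\ge\frac34(\sqrt B-2)$, which exceeds $U(B)$ for large $B$.
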